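# A short proof of the representation theorem for coherent loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Sim and Xu characterized coherent loss functions, which are quasi-convex surrogates for the fraction of missed goals, by nested families of symmetric convex cones. Their proof passes through satisficing measures and coherent risk measures, and then modifies the resulting dual sets until they have the required form. We prove the theorem in about a page, by showing that the duals of the sublevel sets have this form already. The only tool is the bipolar identity for cones in $\mathbb R^n$, whose proof is included. We make explicit two conventions that the original proof uses, and show by examples that the statement is false without either of them. A short averaging argument also identifies the minimal coherent loss.

**Keywords** Satisficing · Goal scoring · Coherent loss · Dual cone · Quasi-convexity

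**Mathematics Subject Classification** 90C29 · 90C25

## 1 Introduction

In Simon's account of decision making [9], an agent judges an action by whether it reaches given aspiration levels. When several goals compete, a natural criterion is the fraction of goals that the action misses. The training error of a classifier is the most familiar example. Such criteria are hard to minimize, and one usually works with a tractable surrogate.

Yang, Sim and Xu [11] proposed axioms for these surrogates and called the functions satisfying them *coherent loss functions*. Their main result [11, Theorem 1] states that a function is a coherent loss exactly when it is generated by an *admissible class* of cones. From it they derive the smallest coherent loss that bounds the fraction of missed goals from above.

The difficult direction is to construct the cones. The proof in [11, Sect. 6.1], which follows Brown and Sim [2], builds a family of risk measures, verifies that each is coherent, and applies the dual representation of coherent risk measures [1]. It then replaces each dual set by its closed, symmetric, convex conic hull, and shows by a limiting argument that the loss is unchanged. Finally, it checks admissibility using the bipolar identity and an average over permutations.

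In this paper we show that the two tools of that last stage suffice for the whole theorem. A sublevel set of a coherent loss is a closed, symmetric, convex cone. Its dual has the same properties and determines it exactly. Hence no risk measure has to be built, no other representation theorem is invoked, and no hull has to be taken. In the converse direction, one formula for the sublevel sets gives all the axioms.

Section 2 recalls the goal scoring model, and Sect. 3 states the results. Section 4 explains the two conventions and the relation to earlier work. The proofs are in Sect. 5, and Sect. 6 concludes.

**Notations** Inequalities between vectors hold entrywise. The all-ones vector of $\mathbb R^n$ is $\mathbf e$, and $\mathbf e_N$ is the indicator vector of an index set $N$. The entries of $\mathbf x$ in non-decreasing order are $x_{(1)},\dots,x_{(n)}$. A set or function is *symmetric* if it is invariant under permutations of the coordinates. Cones contain the origin. The dual of $C\subseteq\mathbb R^n$ is
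$$C^*=\{\mathbf v:\mathbf v^\top\mathbf x\ge0\ \text{ for all }\mathbf x\in C\}.$$
By definition, $C^*$ is a closed convex cone, it shrinks as $C$ grows, and it is symmetric if $C$ is.

## 2 Goal scoring

There are $m$ subtasks, and $u_j$ is the amount by which subtask $j$ exceeds its aspiration level. A *collection of goals* is a list $\mathcal G=(\mathcal G_1,\dots,\mathcal G_n)$ of non-empty sets with union $\{1,\dots,m\}$. It is a *partition* if these sets are disjoint. The *goal vector* $\tilde{\mathbf u}\in\mathbb R^n$ and the *goal miss* of the pair $(\mathbf u,\mathcal G)$ are
$$\tilde u_i=\min_{j\in\mathcal G_i}u_j,\qquad \varrho(\mathbf u,\mathcal G)=\frac1n\,\bigl|\{i:\tilde u_i<0\}\bigr|.$$
Since the goals cover the subtasks, $\mathbf u\ge\mathbf 0$ if and only if $\tilde{\mathbf u}\ge\mathbf 0$.

Let $\mathcal S$ be a family of such collections. Except in Sect. 4.2, we assume that **at least one member of $\mathcal S$ is a partition**. The other members may overlap arbitrarily. This covers three settings:

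- singleton goals, treated in [10];
- one fixed partition, the setting of the construction in [11, Sect. 6.1, Step 2.1];
- the family of all collections, for any $m\ge n$.

## 3 Coherent loss function

### 3.1 Properties and representation theorem

The axioms of [11] concern a function $\rho:\mathbb R^m\times\mathcal S\to[0,1]$.

**Property 1** (Complete attainment) $\rho(\mathbf u,\mathcal G)=0$ exactly when $\mathbf u\ge\mathbf 0$.

**Property 2** (Non attainment) $\rho(\mathbf u,\mathcal G)=1$ whenever $\mathbf u<\mathbf 0$.

**Property 3** (Monotonicity) For fixed $\mathcal G$, $\tilde{\mathbf u}\ge\tilde{\mathbf w}$ implies $\rho(\mathbf u,\mathcal G)\le\rho(\mathbf w,\mathcal G)$.

**Property 4** (Order invariance) $\rho(\mathbf u,\mathcal G)=\rho(\mathbf w,\mathcal H)$ whenever the goal vectors of the two pairs agree up to a permutation.

**Property 5** (Scale invariance) $\rho(\alpha\mathbf u,\mathcal G)=\rho(\mathbf u,\mathcal G)$ for every $\alpha>0$.

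For a fixed partition, Property 4 is the form of order invariance used in [11, Sect. 6.1, Step 2.2]. The list of axioms in [11] phrases it instead as invariance under relabeling. We compare the two in Sect. 4.

**Definition 1** The function $\rho$ is a *coherent loss function* (CLF) if it has Properties 1–5 and each $\rho(\cdot,\mathcal G)$ is quasi-convex and lower semi-continuous, that is, has convex and closed sublevel sets.

**Definition 2** A family $\{V_k\}_{k\in[0,1]}$ of subsets of $\mathbb R^n$ is an *admissible class* if:

1. each $V_k$ is a closed, symmetric, convex cone;
2. $V_k\subseteq V_{k'}$ for $k\le k'$;
3. $V_1=\operatorname{cl}\bigcup_{k<1}V_k$ and $V_0=\bigcap_{k>0}V_k$;
4. $V_1=\mathbb R^n_+$;
5. $V_0$ contains $\mathbf e$, and hence its positive multiples.

**Theorem 1** (Representation theorem) *A function $\rho$ is a CLF if and only if there is an admissible class $\{V_k\}$ such that, for all $\mathbf u\in\mathbb R^m$ and $\mathcal G\in\mathcal S$,*
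$$\rho(\mathbf u,\mathcal G)=1-\sup\Bigl\{k\in[0,1]:\sup_{\mathbf v\in V_k}(-\mathbf v^\top\tilde{\mathbf u})\le0\Bigr\},\tag{1}$$
*with the convention $\sup\emptyset=0$.*

### 3.2 Minimal coherent loss function

Theorems 2 and 3 of [11] also have a short proof. For $\mathbf x\in\mathbb R^n$, let $T(\mathbf x)$ be the largest $t$ with $x_{(1)}+\dots+x_{(t)}<0$, or $0$ if there is none. Set
$$\overline\rho(\mathbf u,\mathcal G)=T(\tilde{\mathbf u})/n.$$
Put $t_0=n$ and $t_k=n+1-\lceil nk\rceil$ for $0<k\le1$. Let $\overline V_k$ be the convex cone generated by the vectors $\mathbf e_N$ with $|N|=t_k$.

**Theorem 2** *The following hold.*

1. *The class $\{\overline V_k\}$ is admissible and represents $\overline\rho$. Thus $\overline\rho$ is a CLF. Moreover, $\overline\rho\ge\varrho$.*
2. *If $\rho'\ge\varrho$ has Property 4 and is quasi-convex in $\mathbf u$, then $\rho'\ge\overline\rho$.*

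In particular, $\overline\rho$ is the smallest CLF above the goal miss. Claim 2 requires neither semi-continuity nor Properties 1, 2, 3 and 5 of $\rho'$.

## 4 Scope of the theorem

Our two conventions are the form of Property 4 and the presence of a partition. Both are used in the proof in [11], but neither appears in the statement there. This section, which the proofs do not use, shows that the statement needs them.

The axiom described in [11] is the following.

**(R)** Let $\pi$ permute the subtasks and $\tau$ the goals. If $\mathcal H_{\tau(i)}=\pi(\mathcal G_i)$ and $w_{\pi(j)}=u_j$ for all $i,j$, then $\rho(\mathbf u,\mathcal G)=\rho(\mathbf w,\mathcal H)$.

(The formula printed in [11] has $w_j=u_{\pi(j)}$. We follow the accompanying description as a relabeling. The two agree when $m=2$.)

Relabeling permutes the goal vector, so Property 4 implies (R). The converse holds, given Property 3, when $\mathcal S$ consists of partitions into goals of equal size. Indeed, Property 3 allows us to lower each $u_j$ to the minimum over its goal without changing the loss. Two pairs of this form whose goal vectors agree up to order are relabelings of each other. Thus the two axioms coincide for the classification, resource allocation and chance constraint models of [11].

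In general, every function of the form (1) has Property 4. Requiring it therefore excludes only functions for which the conclusion is false.

Both examples below take $\mathcal S$ to be the family of all collections, and
$$\rho(\mathbf u,\mathcal G)=\begin{cases}0,&\mathbf u\ge\mathbf 0,\\ 1-1/n,&\mathbf u\not\ge\mathbf 0\text{ and }h(\mathbf u,\mathcal G)\ge0,\\ 1,&h(\mathbf u,\mathcal G)<0.\end{cases}$$
For each $\mathcal G$, the function $h$ will be continuous, concave and positively homogeneous in $\mathbf u$, non-decreasing as a function of $\tilde{\mathbf u}$, and negative for $\mathbf u<\mathbf 0$. The non-empty sublevel sets of $\rho$ are then the closed convex cones $\mathbb R^m_+\subseteq\{h\ge0\}\subseteq\mathbb R^m$, and $\rho$ meets every requirement of Definition 1 except possibly Property 4.

### 4.1 Example: relabeling alone is not enough

Let $m=3$, $n=2$ and $h=|\mathcal G_1|\tilde u_1+|\mathcal G_2|\tilde u_2$. Then (R) holds. For the partition $\mathcal G=(\{1\},\{2,3\})$,
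$$\rho((-3,2,2),\mathcal G)=\tfrac12,\qquad \rho((2,-3,-3),\mathcal G)=1.$$
The goal vectors are $(-3,2)$ and $(2,-3)$, to which (1) assigns the same value. So no admissible class represents $\rho$, even for this one partition.

### 4.2 Example: a family without a partition

Let $m=2$, $n=3$ and $h=\min_i\tilde u_i+\max_i\tilde u_i$. The first term is $\min(u_1,u_2)$. Depending on $\mathcal G$, the second is $u_1$, $u_2$, $\min(u_1,u_2)$ or $\max(u_1,u_2)$. In the last case $h=u_1+u_2$, so $h$ is always concave. Property 4 holds, and hence so does (R).

For $\mathcal G=(\{1\},\{2\},\{1,2\})$ and $\mathbf u=(-1,1)$ we have $\tilde{\mathbf u}=(-1,1,-1)$ and $\rho(\mathbf u,\mathcal G)=2/3$. But $\mathbf e^\top\tilde{\mathbf u}<0$, and every cone of an admissible class contains $\mathbf e$. So (1) would give the value $1$.

### 4.3 Connection with acceptability indices

Describing a quasi-convex function through its level sets and their duals is a classical idea. It underlies the acceptability indices of Cherny and Madan [3] and the risk acceptance families of Drapeau and Kupper [4], both close to the satisficing measures of [2]. That a full dual set inherits symmetry is also standard; see [5, Lemma 2.5] for a recent use. The lift $L$ below, the bipolar identity at level $k=1$, and averaging over permutations all occur in [11]. Our contribution is to arrange these ideas so that the intermediate theory is not needed.

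The averaging in the proof of Theorem 2 is the usual argument that a symmetric quasi-convex function is Schur-convex [7, Chap. 3]. Mafusalov and Uryasev [6] obtained the analogous minimality property of the buffered probability of exceedance.

## 5 Proofs of technical results

### 5.1 Proof of Theorem 1

We first recall the bipolar identity [8, Sect. 14], with its standard proof.

**Lemma 1** *If $C\subseteq\mathbb R^n$ is a convex cone, then $C^{**}=\operatorname{cl}C$.*

*Proof* The set $C^{**}$ is closed and contains $C$. Conversely, let $\mathbf x\notin\operatorname{cl}C$, let $\mathbf p$ be a nearest point of $\operatorname{cl}C$, and put $\mathbf v=\mathbf p-\mathbf x\ne\mathbf 0$. For $\mathbf c\in C$ and $0<t<1$, both $\mathbf p+t\mathbf c$ and $(1-t)\mathbf p$ lie in $\operatorname{cl}C$. Hence $\|\mathbf v+t\mathbf c\|\ge\|\mathbf v\|$ and $\|\mathbf v-t\mathbf p\|\ge\|\mathbf v\|$. Expanding the squares and letting $t\downarrow0$ gives $\mathbf v^\top\mathbf c\ge0$ and $\mathbf v^\top\mathbf p\le0$. Thus $\mathbf v\in C^*$ and $\mathbf v^\top\mathbf x=\mathbf v^\top\mathbf p-\|\mathbf v\|^2<0$, so $\mathbf x\notin C^{**}$. □

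Note that the inner condition in (1) says $\tilde{\mathbf u}\in V_k^*$.

**Step 1: the "if" part.** Let $\rho$ be given by (1). For $0\le c<1$, put $W_c=\bigcup_{k<1-c}V_k$. Since the cones are nested,
$$\rho(\mathbf u,\mathcal G)\le c\iff\mathbf v^\top\tilde{\mathbf u}\ge0\ \text{ for all }\mathbf v\in W_c.\tag{2}$$
These sublevel sets determine $\rho$, because its values lie in $[0,1]$.

Every $\mathbf v\in W_c$ is non-negative. Hence $\mathbf v^\top\tilde{\mathbf u}=\sum_i v_i\min_{j\in\mathcal G_i}u_j$ is continuous, concave and positively homogeneous in $\mathbf u$, and (2) defines a closed convex cone in $\mathbb R^m$. This gives lower semi-continuity, quasi-convexity and Property 5. Properties 1, 2, 3 and 4 follow from (2) because, respectively, $\operatorname{cl}W_0=\mathbb R^n_+$, $\mathbf e\in W_c$, $W_c\subseteq\mathbb R^n_+$, and $W_c$ is symmetric.

**Step 2: the "only if" part.** Let $\rho$ be a CLF and let $\mathcal H\in\mathcal S$ be a partition. Define the linear map $L:\mathbb R^n\to\mathbb R^m$ by $(L\mathbf x)_j=x_i$ for $j\in\mathcal H_i$, and put $f(\mathbf x)=\rho(L\mathbf x,\mathcal H)$. The goal vector of $(L\mathbf x,\mathcal H)$ is $\mathbf x$. So by Property 4, $f$ is symmetric and $\rho(\mathbf u,\mathcal G)=f(\tilde{\mathbf u})$ for every $\mathcal G\in\mathcal S$. Define
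$$A_k=\{\mathbf x:f(\mathbf x)\le1-k\},\quad V_k=A_k^*\quad(0<k\le1),\qquad V_0=\bigcap_{k>0}V_k.$$
By Property 1, $A_k\supseteq A_1=\mathbb R^n_+$. By semi-continuity, quasi-convexity and Property 5, each $A_k$ is a closed convex cone. Lemma 1 gives $V_k^*=A_k$, that is,
$$\tilde{\mathbf u}\in V_k^*\iff k\le1-\rho(\mathbf u,\mathcal G)\qquad(0<k\le1).$$
This proves (1), since $k=0$ does not affect the supremum.

It remains to check admissibility. The sets $A_k$ are symmetric and decrease to $A_1=\mathbb R^n_+$, so their duals satisfy conditions 1, 2 and 4. The second half of condition 3 is the definition of $V_0$. For the first half, the convex cone $W=\bigcup_{0<k<1}V_k$ has dual $\bigcap_{0<k<1}A_k=A_1$, so Lemma 1 gives $\operatorname{cl}W=A_1^*=V_1$.

For condition 5, let $k>0$ and $\mathbf x\in A_k$. The average of all permutations of $\mathbf x$ is $(\mathbf e^\top\mathbf x/n)\,\mathbf e$. It lies in $A_k$, so its loss is less than $1$, and Property 2 forces $\mathbf e^\top\mathbf x\ge0$. Thus $\mathbf e\in V_k$ for all $k>0$, and $\mathbf e\in V_0$. □

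### 5.2 Proof of Theorem 2

**Claim 1.** The cones $\overline V_k$ are symmetric and finitely generated, hence closed. They are nested, because $\mathbf e_N=\frac1t\sum_{i\in N}\mathbf e_{N\setminus\{i\}}$ when $|N|=t+1\ge2$. They equal the ray through $\mathbf e$ for $k\le1/n$, and $\mathbb R^n_+$ for $k>1-1/n$. So the class is admissible.

Let $s_t=x_{(1)}+\dots+x_{(t)}=\min_{|N|=t}\mathbf e_N^\top\mathbf x$. The averages $s_t/t$ are non-decreasing, so $s_t\ge0$ exactly when $t>T(\mathbf x)$. Hence, for $k>0$,
$$\mathbf x\in\overline V_k^{\,*}\iff t_k>T(\mathbf x)\iff k\le1-T(\mathbf x)/n.$$
Thus the class represents $\overline\rho$, which is a CLF by Theorem 1. If $\mathbf x$ has $p\ge1$ negative entries, then $s_p<0$ and $T(\mathbf x)\ge p$. Therefore $\overline\rho\ge\varrho$.

**Claim 2.** As in Step 2, $\rho'(\mathbf u,\mathcal G)=f(\tilde{\mathbf u})$ for a symmetric quasi-convex $f$ on $\mathbb R^n$. Since $\rho'\ge\varrho$, the value $f(\mathbf y)$ is at least the fraction of negative entries of $\mathbf y$.

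Fix $\mathbf x$ and let $t=T(\mathbf x)$. We must show $f(\mathbf x)\ge t/n$, which is clear if $t=0$. Otherwise, obtain $\mathbf y$ by replacing the $t$ smallest entries of $\mathbf x$ with their mean, which is negative. Then $\mathbf y$ is an average of permutations of $\mathbf x$ and has at least $t$ negative entries. So $f(\mathbf x)\ge f(\mathbf y)\ge t/n$. □

## 6 Conclusion

A coherent loss is represented by the duals of its sublevel sets. With this choice of cones, the theorem of Yang, Sim and Xu follows from the bipolar identity and one average over permutations. A single class serves all collections in the domain, including overlapping ones, provided the domain contains a partition and order invariance is imposed on goal vectors. Neither proviso can be dropped. The minimality of $\overline\rho$ needs only the averaging argument.
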